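# On the Limits of Refinement Types for Continuity

Claude

*Autonomous unpublished manuscript*

### Max–Min Containment and High Undecidability

**Abstract.** Barthe, Crubillé, Dal Lago and Gavazzo designed a refinement type system for the continuity of higher-order programs with conditionals, and proved it sound. We determine what the system can certify on the whole input space, and how hard certification is, when the primitives are addition, multiplication and comparisons.

First, the functions on ℝⁿ computed by typable programs are exactly the finite max–min combinations of polynomials. Hence every continuous program in n variables can be rewritten into a typable one if and only if the Pierce–Birkhoff conjecture holds in dimension n. By results of Mahé and of Lai, Lim and Ren, this is true for n ≤ 2 and false in general.

Second, typability of programs with rational constants is Σ¹₁-complete, although their continuity is decidable. It stays undecidable for every annotation logic containing linear real arithmetic. Moreover, some program is typable only with a non-measurable annotation.

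## 1 Introduction

A soundness theorem says that a type system accepts only good programs, but leaves open how much it rejects. Some good programs are bound to be rejected by any simple set of rules. One then hopes that they can be *rewritten* into typable ones, and that a typing can be *found* when it exists.

This paper examines both hopes for the continuity type system of Barthe et al. [1]. Their starting point is a Containment Theorem: in a simply-typed λ-calculus over the reals, higher-order constructs define no first-order functions beyond compositions of the primitives. Conditionals break this theorem. The refinement types of [1] recover one of its consequences, namely continuity on a specified domain, and an SMT-based implementation is proposed there as future work.

The setting looks favourable. There is no recursion, annotations may describe arbitrary sets, and over polynomial primitives with rational constants continuity is decidable. We show that both hopes nevertheless fail, and we measure each failure exactly.

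- In Section 5 we prove a containment theorem for typable conditionals. Over continuous semialgebraic primitives and semialgebraic tests, a program typable on ℝⁿ computes a function obtainable from the continuous primitives, constants, +, − and max. For polynomial primitives this characterizes the certifiable functions. Combined with [12], it gives an explicit continuous program that has no typable equivalent, of any size or order.
- In Section 6 we prove that typability over +, ∗, <, = and rational constants is Σ¹₁-complete. The lower bound holds for linear programs that compute the constant 0. The same construction rules out complete inference with SMT annotations, and yields programs that need non-hyperarithmetical or non-measurable annotations.

We also show that strengthening one rule and allowing all semialgebraic tests removes the first limitation. The Σ¹₁ lower bound survives the stronger rule.

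## 2 The Rules of the Game

We use the calculus of [1, Section 6] and work in ZFC. Terms are explicitly simply typed over a ground type R:

t ::= x | h | r | f(t₁,…,t_k) | λ(h̄,x̄).t | t(s̄,ē) | if t then t else t.

Here x ranges over real variables, h over variables of function type, r over real numerals, and f over a collection 𝔉 of primitives. A conditional takes its first branch when the guard is nonzero. A *test* is a primitive with values in {0,1}, such as < or =. We write ⟦t⟧ for the set-theoretic denotation and ≡ for contextual equivalence. The latter contains denotational equality, is stable under substitution, and is equality of values on closed terms of type R.

The formulas of [1] may mention any function ℝᵏ → ℝ, so every set is the truth domain of a formula. We therefore use sets as annotations. A *result* ρ is either a set Y ⊆ ℝ, called an image annotation, or a refined arrow type

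H = (H₁,…,H_m; D) → ρ, with D ⊆ ℝᵏ and m + k > 0.

Image annotations constrain the result only, as they do in the types, logical predicates and soundness theorem of [1].

A judgment has the form Γ ⊢_X t : ρ. The context Γ lists real variables x₁,…,x_n and assigns refined types to function variables, and X ⊆ ℝⁿ. The rules of [1] read as follows, with Γ omitted.

- **(var-H)** ⊢_X h : H if h : H is in Γ.
- **(var-F)** ⊢_X x_i : Y if π_i(X) ⊆ Y.
- **(Rf)** ⊢_X f(t₁,…,t_k) : Y if ⊢_X t_i : Y_i for all i, and the restriction of f to ∏Y_i is continuous with values in Y. We treat numerals as the nullary case: ⊢_X r : Y if r ∈ Y.
- **(abs)** ⊢_X λ(h̄,x̄).b : (H̄; D) → ρ if h̄ : H̄, x̄ ⊢_Z b : ρ for some Z ⊇ X × D.
- **(app)** ⊢_X u(s̄,ē) : ρ if ⊢_X u : (H̄; D) → ρ, ⊢_X s_i : H_i, ⊢_X e_j : Y_j, and ∏Y_j ⊆ D.
- **(If)** ⊢_X (if c then s else p) : ρ if there are sets X_c, X₀, X₁, X_s, X_p such that:
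  1. c has result {0,1} on X_c, result {0} on X₀, and result {1} on X₁;
  2. s has result ρ on X_s, and p has result ρ on X_p;
  3. X ⊆ (X_s ∪ X_p) ∩ (X₁ ∪ X_p) ∩ (X₀ ∪ X_s) ∩ (X_c ∪ (X_s ∩ X_p));
  4. s[a/x̄] ≡ p[a/x̄] for every a ∈ X ∖ X_c.

A *program* is a term of type R whose free variables are among x₁,…,x_n, with n ≥ 1. It is *typable on X* if ⊢_X t : Y for some Y. A function is *certifiable on X* if it agrees on X with a program typable on X.

We freely use the Tarski–Seidenberg theorem and the decidability of the first-order theory of the reals [2]. Intervals may be unbounded or single points. A *box* is a product of nonempty intervals.

## 3 Two Sources of Imprecision

Two small examples show where the rules lose information.

The program `if x < y then y else x` is not typable on ℝ². Its branches differ off the diagonal, so both projections of X_c are ℝ. Rule (Rf) would then need < to be continuous on ℝ². The same function is, however, computed by

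y + (λz. if 0 < z then z else 0)(x + (−1)∗y).  (1)

This program is typable. Take X_c = {z ≠ 0}, X₀ = {z < 0} and X₁ = {z > 0}, and type both branches everywhere. So (Rf) forgets relations between arguments, but rewriting can compensate. A lower bound on expressiveness has to defeat all such rewritings.

Now consider (λh. h(h(0) + 1))(λx.x). The variable h receives a single type D → E. The identity forces D ⊆ E, and the two calls force 0 ∈ D and E + 1 ⊆ D. Thus D contains ℕ, although h is only ever called on 0 and 1. Sharing a function creates recursive constraints in a program without recursion.

## 4 Warming Up: Flattening

We first remove the higher-order structure from typable programs. Add a construct `let z = e in b`, with the meaning and the derived rule of (λz.b)(e): it has result ρ on X if ⊢_X e : Y and b has result ρ on X × Y. A program is *flat* if it is built from real variables, numerals, primitives, conditionals and let.

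**Lemma 1.** Judgments are preserved by shrinking X, by adding or permuting variables, and by substituting for h : H a term that has result H on X.

*Proof.* Each claim is an induction on the term. When a real variable is added, every domain is multiplied by ℝ. For substitution, first intersect the five sets of (If) with X, and shrink Z to X × D in (abs). Condition 4 persists because ≡ is stable under substitution. ∎

**Lemma 2.** From a program t one can compute a flat program t° such that ⟦t°⟧ = ⟦t⟧, and ⊢_X t : Y implies ⊢_X t° : Y.

*Proof.* Apply the following rules anywhere in the term, reading a multiple let as nested lets:

- (λ(h̄,x̄).b)(s̄,ē) → let x̄ = ē in b[s̄/h̄];
- (let z = e in b)(ū) → let z = e in b(ū);
- (if c then s else p)(ū) → if c then s(ū) else p(ū).

The rules preserve denotations, and hence condition 4 of every enclosing conditional. They preserve judgments by Lemma 1. For the first rule, restrict b to X × ∏Y_j and substitute. For the second, add z to the context of ū. For the third, type s(ū) on X ∩ X_s and p(ū) on X ∩ X_p.

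For termination, translate into the simply-typed λ-calculus with sums, using a fresh variable d : R → R + R. A conditional becomes a case analysis on d(c). A let becomes a case analysis on d(e), with two copies of its body, each binding z. An abstraction λ(h̄,x̄).b becomes the curried translation of λ(h̄,x̄′). let x̄ = x̄′ in b. Every step above becomes at least one β-step or permutative conversion, and these are strongly normalizing [5].

A normal program cannot be an application, since its head would have to be a free function variable. By induction it is flat. ∎

Flattening gives a short proof of the soundness theorem of [1]. We include it because it also covers the extension in Section 5.3.

**Lemma 3 ([1]).** If t is a program and ⊢_X t : Y, then the restriction of ⟦t⟧ to X is continuous with values in Y.

*Proof.* We may assume t flat and use induction. Only conditionals need an argument. Call a branch b *valid* at a ∈ X if a ∈ X_b and ⟦b⟧(a) = ⟦t⟧(a). The executed branch is valid by conditions 1 and 3. Outside X_c both branches are valid, by conditions 3 and 4.

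Let a_k → a in X. For large k, if a and a_k both lie in X_c, they execute the same branch. So for every large k some branch is valid at both points. The induction hypothesis for the two branches concludes the proof. ∎

If the primitives are semialgebraic, Lemma 2 shows that every program denotes a semialgebraic function. Over +, ∗, <, = and rational numerals, a defining formula is computable, so continuity on ℝⁿ is decidable.

## 5 A Containment Theorem for Conditionals

Let 𝔊 be a collection of continuous semialgebraic functions that contains the projections, the constants, +, − and max, and is closed under composition.

**Theorem 1 (Containment).** Suppose that every primitive is a member of 𝔊 or a semialgebraic test. Let t be a program typable on a semialgebraic set X ⊆ ℝⁿ, with arbitrary annotations in its derivation.

(a) Finitely many boxes Q cover ℝⁿ such that, on each X ∩ Q, the function ⟦t⟧ agrees with a member of 𝔊.

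(b) If X is a box, then ⟦t⟧ agrees on X with a single member of 𝔊.

The difficulty is that X_s and X_p may be wild sets, so an induction over semialgebraic domains cannot follow the executed branch. We will show that locally there is one branch that is typed throughout and always returns the right value, even where it is not executed.

### 5.1 Generic Evaluation

A *germ* is an ultrafilter of the Boolean algebra of semialgebraic subsets of ℝ. These sets are the finite unions of intervals. So a germ is a point r, the right or left side of a point, or one of ±∞, and it has a basis of intervals.

For a tuple g = (g₁,…,g_n) of germs, a *g-box* is a product of intervals I_i ∈ g_i. An arbitrary set *meets* g if it intersects every g-box. We use two facts.

- A semialgebraic subset of ℝ meets a germ exactly when it belongs to it.
- If a g-box is chosen for every g, finitely many of them cover ℝⁿ. This is compactness of Stone spaces. Likewise, if an interval is chosen in every germ containing an interval I, finitely many of them cover I.

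For a germ γ and a semialgebraic condition φ(x,a), write (γx)φ for "{x : φ(x,a)} ∈ γ". This is a first-order condition on a, so it is again semialgebraic. The quantifier commutes with Boolean connectives. Hence, for every semialgebraic f,

f♯(g₁,…,g_k) = {S : (g₁x₁)⋯(g_k x_k) f(x₁,…,x_k) ∈ S}

is a germ. For arbitrary sets Y_i we have:

if each Y_i meets g_i, then f(∏Y_i) meets f♯(g₁,…,g_k).  (2)

Indeed, given S in that germ, choose x₁ ∈ Y₁, then x₂ ∈ Y₂, and so on, following the quantifiers.

**Definition 1.** The *generic value* t♯(g) of a flat program is defined by induction:

- x_i♯(g) = g_i, and r♯(g) is the point r;
- f(t₁,…,t_k)♯(g) = f♯(t₁♯(g),…,t_k♯(g));
- (let z = e in b)♯(g) = b♯(g, e♯(g));
- (if c then s else p)♯(g) = b♯(g), where the *generic branch* b is p if c♯(g) is the point 0, and s otherwise.

The generic value does not depend on a derivation. This lets us compare the three derivations for a guard.

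**Lemma 4.** Let t be flat, let ⊢_X t : Y, and let X meet g. Then Y meets t♯(g). If t is a conditional with generic branch b, then moreover ⊢_{X∩Q} b : Y for some g-box Q.

*Proof.* By induction on t. Variables and numerals are immediate, and primitives follow from (2). For `let z = e in b`, the result Y′ of e meets e♯(g). Hence X × Y′ meets (g, e♯(g)), and the hypothesis applies to b.

Consider a conditional. If c♯(g) is not the point 0, then {0} does not meet it. By the hypothesis for c, some g-box Q is disjoint from X₀. Condition 3 gives X ∩ Q ⊆ X_s. If c♯(g) is the point 0, the same argument with X₁ gives X ∩ Q ⊆ X_p. In either case X ∩ Q still meets g, and the hypothesis applies to the generic branch. ∎

### 5.2 Eliminating Conditionals

**Lemma 5 (Gluing).** Let Z ⊆ ℝⁿ, let I be an interval, and let u be continuous on Z × I. Suppose I is a finite union of intervals I′ such that u agrees with a member of 𝔊 on each Z × I′. Then u agrees with a member of 𝔊 on Z × I.

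*Proof.* We may assume that I has interior. Choose interior points c₁ < ⋯ < c_m, with m ≥ 1, that include all endpoints of the sets I′ lying in the interior. Put c₀ = −∞ and c_{m+1} = +∞. By continuity, u agrees with some φ_j ∈ 𝔊 on Z × (I ∩ [c_j, c_{j+1}]). The following sum therefore telescopes to u(a,z):

φ₀(a, min(z,c₁)) + Σ_{j=1}^m [ φ_j(a, max(c_j, min(z,c_{j+1}))) − φ_j(a,c_j) ].

It defines a member of 𝔊. ∎

**Lemma 6 (Fundamental Lemma).** Let t be flat, let ⊢_X t : Y, and let X be semialgebraic and meet g. Then there are a g-box Q, an interval J ⊆ Y with J ∈ t♯(g), and φ ∈ 𝔊, such that on X ∩ Q the function ⟦t⟧ equals φ and has values in J.

*Proof.* By induction on t, for all X, Y and g.

*Variables and numerals.* The set π_i(X) ⊆ Y is semialgebraic and meets g_i, so it contains an interval J ∈ g_i. Take Q with i-th side J. For a numeral r take J = {r}.

*Primitives.* The hypothesis gives intervals J_i ⊆ Y_i, functions φ_i and a common box Q for the arguments. Since f is continuous on ∏J_i, the set J = f(∏J_i) is an interval contained in Y. By (2) it belongs to t♯(g). If f ∈ 𝔊, take φ = f(φ₁,…,φ_k). If f is a test, J is an interval contained in {0,1}, so we can take φ constant.

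*Conditionals.* Let b be the generic branch and Q the box from Lemma 4. The set

N = {a ∈ X : ⟦s⟧(a) ≠ ⟦p⟧(a)}

is semialgebraic, and N ⊆ X_c by condition 4. Thus ⊢_N c : {0,1}.

If N does not meet g, shrink Q so that it avoids N. Otherwise apply the hypothesis to c on N. The resulting interval is a singleton {i}. So c♯(g) is the point i and, after shrinking Q, ⟦c⟧ = i on N ∩ Q. The branch executed on N ∩ Q is then b.

In both cases ⟦t⟧ = ⟦b⟧ on X ∩ Q. Apply the hypothesis to b on X ∩ Q.

*Let.* Suppose t is `let z = e in b`. The hypothesis for e gives a box Q, an interval I ∈ e♯(g) and a function ψ ∈ 𝔊. By Lemma 1, b has result Y on X × I. This set is semialgebraic and meets (g,γ) for every germ γ containing I. For each such γ, the hypothesis for b gives a box Q_γ × I_γ with I_γ ⊆ I, an interval J_γ, and a member of 𝔊.

Choose finitely many γ such that the intervals I_γ cover I, and include γ₀ = e♯(g) among them. Shrink Q into all the corresponding Q_γ. By Lemmas 3 and 5, ⟦b⟧ agrees with some χ ∈ 𝔊 on (X ∩ Q) × I. Take φ(a) = χ(a, ψ(a)).

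Let J be the connected component of Y that contains J_{γ₀}. Then J ∈ b♯(g,γ₀) = t♯(g). For a ∈ X ∩ Q, the set ⟦b⟧({a} × I) is a connected subset of Y that intersects J_{γ₀}. It therefore lies in J, and it contains ⟦t⟧(a). ∎

*Proof of Theorem 1.* By Lemma 2 we may assume t flat. For each g, take the box of Lemma 6 if X meets g, and a g-box disjoint from X otherwise. A finite subcover gives (a). For (b), refine this cover to a finite grid on X. Since ⟦t⟧ is continuous on X, Lemma 5 merges the cells one coordinate at a time. ∎

### 5.3 Polynomial Primitives

A function is *piecewise polynomial* if it is polynomial on each part of a finite semialgebraic partition. The Pierce–Birkhoff conjecture in dimension n asserts that every continuous piecewise polynomial function on ℝⁿ has the form max_i min_j p_ij, for finitely many polynomials p_ij.

**Corollary 1.** Let 𝔉 = {+, ∗, <, =}. The functions certifiable on ℝⁿ are exactly those of the form max_i min_j p_ij. Every continuous program in n variables is equivalent to one typable on ℝⁿ if and only if the Pierce–Birkhoff conjecture holds in dimension n. Both statements remain true if all semialgebraic tests are added to 𝔉.

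*Proof.* Let 𝔊 be generated by the projections, constants, +, ∗ and max. By Henriksen and Isbell [7], its members are exactly the functions max_i min_j p_ij. All of them are certifiable, using (1) for max and ℝ as the image of every subexpression outside the guards. Theorem 1(b) gives the converse.

By Lemma 2, programs denote piecewise polynomial functions. Conversely, each such function is computed by a tree of polynomial sign tests. This gives the second statement. ∎

The conjecture holds for n ≤ 2 [13], so in these dimensions rewriting always succeeds.

**Example 1.** Let A and B be symmetric 5 × 5 matrices, regarded as 30 real inputs. Put m = min_{i≠j} ((AB)_ii − 4|(AB)_ij|). Lai, Lim and Ren [12, Theorem 7] prove that the function

if 0 < m then (if 0 < det A then m else 0) else 0

is continuous and is not a max–min combination of polynomials. By Corollary 1, no program computing it is typable on ℝ³⁰.

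For local continuity there is an elementary example that does not depend on [12].

**Example 2.** Let X = {(x,y) : 0 ≤ x ≤ 1, y ∈ {x, x + x²}}, a compact connected set. The function `if x = y then 0 else x` is continuous on X, but it is not certifiable on X over the primitives of Corollary 1.

Indeed, in any finite cover by boxes, some box contains (x,x) for arbitrarily small x > 0. That box contains (0,ε)² for some ε > 0. The points (x,x) and (x, x + x²) are at distance x², while their values differ by x. Max–min combinations of polynomials are locally Lipschitz, so certifiability would contradict Theorem 1(a).

To locate the obstruction, consider one further rule.

- **(Rf⁺)** A primitive applied to variables has result Y on X whenever its denotation, restricted to X, is continuous with values in Y.

Lemmas 1–3 hold for the extended system with the same proofs, so it is sound.

**Proposition 1.** With (Rf⁺), and with +, ∗ and all semialgebraic tests as primitives, every continuous piecewise polynomial function u on a semialgebraic set X is certifiable on X.

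*Proof.* Let p₁,…,p_k be its pieces. The sets Z_i = {a ∈ X : u(a) = p_i(a)} are semialgebraic, closed in X, and cover X. Put W_i = Z_i ∪ ⋯ ∪ Z_k, and define

t_k = p_k, t_i = if 1_{Z_i}(x̄) then p_i else t_{i+1}.

By downward induction, t_i computes u on W_i and has result ℝ there. In (If), take

X₁ = X_s = Z_i, X₀ = W_i ∖ Z_i, X_p = W_{i+1}, X_c = W_i ∖ (Z_i ∩ W_{i+1}).

The guard is continuous on X_c because Z_i and W_{i+1} partition X_c into relatively closed sets. On W_i ∖ X_c both branches equal u. ∎

## 6 On the Complexity of Typability

In this section the primitives are +, ∗, < and =, and numerals in input programs are rational. "Typable" means typable on the whole input space. A program is *linear* if every multiplication in it has a numeral as a factor.

**Theorem 2.**

(a) Typability is Σ¹₁-complete under many-one reductions.

(b) Let 𝒜 be any class of sets containing those definable in linear real arithmetic with rational coefficients. Typability with all annotations in 𝒜 is undecidable.

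(c) For some typable program, every derivation of its typability contains an annotation Y ⊆ ℝ such that Y ∩ ℚ is not hyperarithmetical.

(d) For some typable program, every such derivation contains an annotation that is not Lebesgue measurable.

The lower bounds and examples use only linear programs in one variable that denote the constant 0.

### 6.1 Set Constraints as Programs

A *system* is a finite list of constraints on unknown subsets of ℝ, **each of which is required to contain 0**. There are four kinds of constraint, with q and r rational:

- (C1) q(A ∩ B) + r ⊆ C;
- (C2) A = {0};
- (C3) B ⊆ int C, where int is the interior in ℝ;
- (C4) A ∪ B = ℝ and 1 ∈ A.

Add a fresh unknown O, and introduce a variable h_A : R → R for every unknown A. Here let abbreviates an applied abstraction. We also abbreviate

get_A = h_A(0), put_A(e) = 0 ∗ h_A(e), c ▷ b = if c then b else 0.

Let z be the input variable. The four kinds of constraint are translated as follows:

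- (G1) let x = get_A, y = get_B in (x = y) ▷ put_C(q∗x + r)
- (G2) let x = get_A in x ▷ (z = 0)
- (G3) let y = get_B in (z = y) ▷ (let w = get_O in if w then (z = y) else put_C(z))
- (G4) let x = z, y = z in (x = y) ▷ [((y = 1) ▷ put_A(x)) + ((x = 0) ▷ put_B(y))]

For a system S, let b_S be the sum of all the terms get_A and of the translations of its constraints. Define

P_S = (λh̄. b_S)(λx.x, …, λx.x).

This program is linear. When every h_A is the identity, every summand is 0, so ⟦P_S⟧ = 0.

**Lemma 7.** In a derivation typing P_S on ℝ, let D_A → E_A be the type of h_A. Then the sets E_A solve S.

*Proof.* Typing the identities gives D_A ⊆ E_A. Every summand is typed on ℝ, and get_A gives 0 ∈ D_A. We use two consequences of the rules.

- A point of the domain of a conditional lies in X_s if it is outside X₀ or outside X_c. In particular, it lies in X_s if the guard, which here is a variable or an equality, is nonzero there.
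- If put_C(e) is typed on a set, the values of e on that set lie in D_C ⊆ E_C.

(G1) The conditional is typed on a superset of ℝ × E_A × E_B. For a ∈ E_A ∩ E_B its guard holds at (0,a,a). Hence qa + r ∈ E_C.

(G2) If E_A contained some a ≠ 0, the term z = 0 would be typed on a superset of ℝ × {a}. But it is discontinuous there.

(G3) The outer conditional is typed on a superset of ℝ × E_B. Let a ∈ E_B. At (z,y) = (a,a) its branches are not contextually equivalent: replacing h_O by λx.1 gives the values 1 and 0. By condition 4, (a,a) ∈ X_c.

The guard is continuous on X_c. So there is ε > 0 such that (z,a) ∉ X_c whenever 0 < |z − a| < ε. All these points lie in X_s, and so does (a,a). Since 0 ∈ E_O, the inner conditional is typed at (z,a,0) whenever |z − a| < ε. Such a point is outside its set X₁, so its second branch is typed there. Hence (a − ε, a + ε) ⊆ E_C.

(G4) The outer conditional is typed on ℝ³. By (Rf), X₀ ⊆ ℝ × Y₁ × Y₂ for some disjoint Y₁ and Y₂. If a ∉ Y₁, then (0,a,1) ∈ X_s, which forces a ∈ E_A. If a ∉ Y₂, then (0,0,a) ∈ X_s, which forces a ∈ E_B. Every real a falls under one of these cases. Finally, (0,1,1) ∈ X_s forces 1 ∈ E_A. ∎

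**Lemma 8.** Suppose S has a solution in which the left side of every constraint (C3) is a subset of ℤ. Then P_S is typable. The annotations can be built from the solution, ℝ and rational singletons by products, Boolean operations, projections and rational affine maps.

*Proof.* Put O = {0} and give h_A the type A → A. Give each let-bound variable the exact image of its definition: A for get_A, and ℝ for z. We type every summand with result ℝ.

Each guard is a variable or an equality with a variable as an argument. So it can be typed on ∅ with any result, and we always take X₁ = ∅.

We use the following instance of (If), which we call *filtering*. Suppose b denotes 0 for all values of its free variables, including the h_A. Let X₀ ⊆ X be a set on which u and v have disjoint images, and let b be typed on X ∖ X₀. Then (u = v) ▷ b is typed on X, with X_c = X₀, X_s = X ∖ X₀ and X_p = X.

(G1) Filter with X₀ = ℝ × (A ∖ B) × B. On the remaining set x ∈ A ∩ B, so the argument of h_C has image in C.

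(G2) The domain is X = ℝ × {0}. Take X_c = X₀ = X_p = X and X_s = ∅.

(G3) The domain is X = ℝ × B. Take

X₀ = (ℝ ∖ C) × B, X_c = ((ℝ ∖ C) ∪ B) × B, X_s = C × B, X_p = X.

The two factors of X₀ are disjoint. Since B ⊆ ℤ and B ⊆ int C, every diagonal point of the product X_c is isolated in X_c. So equality is continuous on X_c. Condition 3 is immediate. On X ∖ X_c we have z ≠ y, so the first branch denotes 0 for all values of the function variables. This gives condition 4.

The inner conditional has domain C × B × {0}. Take its sets X_c, X₀ and X_p to be this domain, and its set X_s to be ∅.

(G4) Filter with X₀ = ℝ × ((ℝ ∖ A) ∪ {0}) × ((ℝ ∖ B) ∪ {1}). The last two factors are disjoint because A ∪ B = ℝ, 0 ∈ B and 1 ∈ A. Outside X₀, y = 1 implies x ∈ A, and x = 0 implies y ∈ B. So the two inner conditionals are typed by filtering out the points with y ≠ 1 and x ≠ 0, respectively. ∎

### 6.2 From Neighbourhoods to Infinite Branches

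A constraint (C3) chooses a neighbourhood for each of infinitely many integers. We use these choices to bound a branch of a tree.

Consider counter machines with finitely many counters, all initially 0. They have increment, test-and-decrement, accept and reject instructions. They also have an *input* instruction, which adds an arbitrary positive integer k to counter 0. A configuration is written (ℓ,v), where ℓ is the state and v = 2^{c₀}3^{c₁}5^{c₂}⋯ encodes the counters.

A *threshold* κ assigns a positive integer to each configuration. A run *obeys* κ if every input made at (ℓ,v) is at least κ(ℓ,v). The machine is *safe* if, for some κ, no run obeying κ rejects.

We use two theorems of Kleene [17, Chapter 16]. It is Σ¹₁-complete to decide whether a primitive recursive tree T ⊆ ℕ^{<ω} has an infinite branch. Also, some such tree has an infinite branch but no hyperarithmetical one.

**Lemma 9.** From T one can compute a machine that is safe if and only if T has an infinite branch. If κ witnesses safety, then T has an infinite branch arithmetical in κ.

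*Proof.* The machine reads and stores inputs k₀, k₁, …, keeping their number m in a counter. After each input it checks whether T has a node σ of length m with σ(i) ≤ k_i for all i < m. If not, it rejects.

If β is a branch, use the threshold β(m) + 1 at configurations that record m inputs. No run obeying it rejects.

Conversely, suppose κ witnesses safety, and consider the run whose inputs equal their thresholds. The nodes of T bounded by these inputs form an infinite, finitely branching tree. Both this tree and its bounds are computable in κ. By König's lemma it has an infinite branch, and the leftmost one is arithmetical in κ. ∎

**Lemma 10.** From a machine one can compute a system of constraints (C1)–(C3) with the following properties.

(i) Every solution yields a threshold witnessing safety, arithmetical in the restrictions of the solution sets to ℚ.

(ii) If the machine is safe, the system has a solution satisfying the hypothesis of Lemma 8.

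*Proof.* Constraints qA + r ⊆ C and r ∈ C are special cases of (C1). Start with

N + 1 ⊆ N, pN + j ⊆ M_{p,j},

1/2 ∈ V₀, V₀/2 ⊆ V₀, V₀ ⊆ V, V + 1 ⊆ V,

for every prime p encoding a counter and every 0 ≤ j < p. Introduce an unknown A_ℓ for each state, and require 1 ∈ A_ℓ for the initial state. Then add constraints according to the instruction at ℓ.

- *Increment the counter with prime p and go to ℓ′:* pA_ℓ ⊆ A_ℓ′.
- *If that counter is zero go to ℓ′, otherwise decrement it and go to ℓ″:* A_ℓ ∩ M_{p,j} ⊆ A_ℓ′ for 0 < j < p, and (A_ℓ ∩ M_{p,0})/p ⊆ A_ℓ″.
- *Accept:* no constraint.
- *Reject:* A_ℓ = {0}.
- *Input and go to ℓ′:*

  A_ℓ ⊆ int W_ℓ, 2(W_ℓ ∩ V) ⊆ U_ℓ, 2U_ℓ ⊆ U_ℓ,

  (U_ℓ ∩ M_{2,1}) − 1 ⊆ U′_ℓ, U′_ℓ ∩ N ⊆ A_ℓ′.

(i) In a solution, N ⊇ ℕ and M_{p,j} ⊇ pℕ + j. Also, V contains v + 2⁻ᵏ for all v ∈ ℕ and k ≥ 1. At an input configuration with v ∈ A_ℓ, let κ(ℓ,v) be the least positive integer such that v + 2⁻ᵏ ∈ W_ℓ for all k ≥ κ(ℓ,v). Elsewhere put κ = 1. This definition is arithmetical in the rational parts of the sets.

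For such k, the odd integer 2ᵏv + 1 lies in U_ℓ, and hence 2ᵏv ∈ A_ℓ′. The other instructions are simulated directly. By induction, v ∈ A_ℓ for every configuration (ℓ,v) on a run obeying κ. Since v ≥ 1, no such run rejects.

(ii) Let κ witness safety. Let A_ℓ consist of 0 and all v such that (ℓ,v) is reachable while obeying κ. Put

N = ℕ, M_{p,j} = {0} ∪ (pℕ + j), V₀ = {0} ∪ {2⁻ᵏ : k ≥ 1}, V = ℕ + V₀.

At an input state, set κ(ℓ,0) = 1. Let W_ℓ be the union, over v ∈ A_ℓ, of the open intervals with centre v and radius 2^{−κ(ℓ,v)}. These radii are at most 1/2. Therefore W_ℓ ∩ V consists of the points v and v + 2⁻ᵏ, with v ∈ A_ℓ and k > κ(ℓ,v).

Put U_ℓ = {2ʲw : j ≥ 1, w ∈ W_ℓ ∩ V}. The number 2ʲv is even, and 2ʲ(v + 2⁻ᵏ) is an odd integer exactly when j = k. So we may take

U′_ℓ = {−1, 0} ∪ {2ᵏv : v ∈ A_ℓ, k > κ(ℓ,v)}.

Its nonnegative members lie in A_ℓ′. The constraints for the other instructions hold by reachability and safety. ∎

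Lemmas 7–10 prove that typability is Σ¹₁-hard. Applied to a tree with an infinite branch but no hyperarithmetical one, they prove Theorem 2(c).

### 6.3 A Matching Upper Bound

A derivation quantifies over arbitrary sets of reals, so membership in Σ¹₁ needs an argument. We show that only countably much information has to be guessed.

**Lemma 11.** Typability is in Σ¹₁.

*Proof.* A simply typed program determines the shape of its derivations, with three copies for each guard. What remains is to choose finitely many sets S_i ⊆ ℝ^{n_i}. A *clause* is a statement

for all a ∈ K: L₁ ∨ ⋯ ∨ L_r,

where each L_j says that a specified tuple of coordinates of a does, or does not, belong to some S_i. Below, "semialgebraic" means with rational coefficients.

All inclusions in the rules, all equalities between types, and the requirement on the outermost domain are finite conjunctions of clauses with semialgebraic K. Two kinds of condition remain.

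*Contextual equivalence.* Enumerate the closing contexts of type R, with their numerals replaced by real parameters. Fix one of them. By Lemma 2, the set K of inputs at which it distinguishes the two branches, for some values of the parameters, is semialgebraic and computable. Condition 4 is the conjunction, over all these K, of the clauses "for all a ∈ K: a ∉ X or a ∈ X_c".

*Continuity of a comparison f.* Let Δ be the diagonal of ℝ², and let N_f = {a : f(a) ≠ f(0,0)}. The function f is constant on Δ and locally constant elsewhere. So it is continuous on Y₁ × Y₂ exactly when there is an open Ω ⊆ ℝ² such that Y₁ × Y₂ avoids both Δ ∖ Ω and N_f ∩ Ω.

Let ω ∈ ℕ^ℕ code these finitely many open sets as unions of rational open rectangles. Avoiding N_f ∩ Ω takes one semialgebraic clause per rectangle. Avoiding Δ ∖ Ω takes one clause whose domain is the intersection of a decreasing, ω-computable sequence of closed semialgebraic sets.

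Fix ω. Regard each statement "u ∈ S_i" as a propositional variable. By propositional compactness, the clauses have no solution exactly when some finite family of their instances is unsatisfiable. Such a family is given by a finite list of clauses and a tuple of reals in the product of their domains. Its unsatisfiability depends, decidably, only on the list and on which coordinates of the tuple are equal.

For a fixed list and equality pattern, the tuples realizing them form a set K ∩ ⋂_j F_j. Here K is semialgebraic, and the F_j are decreasing closed semialgebraic sets, all computable from ω. The set K is the union of its compact semialgebraic subsets: write it as a union of systems of equations and strict inequalities, replace each p > 0 by p ≥ 1/m, and bound the norm by m. Consequently

K ∩ ⋂_j F_j ≠ ∅ ⇔ some compact semialgebraic K′ ⊆ K intersects every F_j.

By decidability of the theory of the reals, this condition is arithmetical in ω. So solvability of the clauses is arithmetical in ω. Typability says that they are solvable for some ω. ∎

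This completes the proof of Theorem 2(a).

### 6.4 Restricting the Annotations

*Proof of Theorem 2(b).* Take a machine without input instructions. In the system of Lemma 10, delete the constraints on V₀ and V. Replace pN + j ⊆ M_{p,j} by pN′ + j ⊆ M_{p,j}, and add

A_ℓ ⊆ L for every ℓ, (L ∩ N) − 1 ⊆ L, (N′ ∩ L) + 1 ⊆ N′.

In any solution, a positive integer v ∈ A_ℓ forces {0,…,v} ⊆ L, and then {0,…,v} ⊆ N′. So v lies in M_{p,j} for its residue j modulo p, and the simulation still works. If the machine rejects, there is no solution, and by Lemma 7 the program is not typable at all.

If the machine accepts, let m be the largest counter code in its run. Let A_ℓ consist of 0 and the codes visited at ℓ, and put

N = [0,∞), L = {−1,0,…,m}, N′ = {0,…,m+1}, M_{p,j} = {0} ∪ (pN′ + j).

This is a solution. By Lemma 8, the program has a derivation with annotations definable in linear arithmetic. A decision procedure for any class 𝒜 as in (b) would thus separate accepting from rejecting machines. These two sets are recursively inseparable [14, 17]. ∎

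*Proof of Theorem 2(d).* Consider the system

A ∪ B = ℝ and 1 ∈ A, A ∩ B ⊆ C, C = {0},

2A ⊆ B, 3A ⊆ B, 2B ⊆ A, 3B ⊆ A.

The group {2ⁱ3ʲ : i,j ∈ ℤ} acts freely on ℝ ∖ {0}. Choose a representative a in each orbit, taking 1 in its own orbit. Put 2ⁱ3ʲa in A when i + j is even and in B otherwise, and add 0 to both sets. This is a solution, so the program is typable by Lemma 8.

In any solution, let A⁺ = A ∩ (0,∞). Its complement in (0,∞) equals both 2A⁺ and 3A⁺. Hence A⁺ is invariant under multiplication by 4 and by 6, which generate a dense subgroup of the positive reals. A measurable set with this invariance is null or conull in (0,∞), by the Lebesgue density theorem applied after taking logarithms. Either case contradicts the fact that its complement is 2A⁺. By Lemma 7, the annotation E_A is non-measurable in every derivation. ∎

**Remark.** For (G1)–(G3), the proof of Lemma 7 uses only the values and the continuity of primitives applied to variables. It therefore remains valid with (Rf⁺). So Σ¹₁-hardness and parts (b) and (c) also hold with that rule. The argument for (G4), and hence for (d), relies on the original rule.

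## 7 Related Work

The type system, its soundness and the Containment Theorem without conditionals are due to Barthe et al. [1]. Their rule for conditionals builds on the continuity analysis of Chaudhuri, Gulwani and Lublinerman [3]. We know of no earlier characterization of the functions certified by the system of [1], or of the complexity of its typability problem.

The results on the Pierce–Birkhoff conjecture that we use are those of Henriksen and Isbell [7], Mahé [13], and Lai, Lim and Ren [12]. The function in Example 1 is taken from [12]. Lemma 5 is an elementary, axis-parallel relative of the theorem of Lai and Lim on hyperplane partitions [10]. The conjecture has been linked before to the expressiveness of neural architectures [11, 15]. There the max operation is built into the model. Here programs branch on discontinuous tests, and the restriction to max comes from the typing rules. The operation f♯ uses the standard product of definable types from model theory.

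Refinement type inference is commonly reduced to constraint solving and invariant generation [9], and the imprecision caused by giving one type to several calls is well known [16]. Other type systems enjoy relative completeness theorems [4, 19]. Theorem 2(c) shows that here arithmetical annotations do not even recover all the typings available with arbitrary ones.

Jeż and Okhotin [8] proved Σ¹₁-completeness for equations over sets of integers. Their equations may have sums of unknown sets on both sides. Our reduction uses forward closure conditions, and its unbounded choices come from the continuity requirement on guards. The prime encoding of counters is Minsky's [14], and reductions from recursive trees are a standard route to high undecidability [6]. The parity argument in Section 6.4 is a classical Vitali-type construction, used for colouring problems by Shelah and Soifer [18].

## 8 Conclusion and Future Work

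Over polynomial primitives and comparisons, the continuity types of [1] certify on ℝⁿ exactly the max–min combinations of polynomials. With rational constants, their typability problem is Σ¹₁-complete. The first result reflects the loss of relations between arguments. The second combines shared function types with the freedom to choose where a guard must be continuous.

Neither result prevents checking a fully annotated derivation in a decidable fragment, or inferring types incompletely. Our hardness proofs give several calls one type, so it would be interesting to know whether intersection types make inference with semialgebraic annotations decidable. Another question is the exact complexity of typability with Borel annotations.
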